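# A Global Error Bound for Differences of Quantum Entropies, with Rates for the DC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $F(X)=\operatorname{tr}(HX)-S(X)+S(\Phi(X))$ over density matrices, where $S$ is the von Neumann entropy and $\Phi$ is a quantum channel. One case is the conjugate of the quantum conditional entropy, for which Faust, Fawzi and Saunderson proved an $O(1/k)$ rate for the difference-of-convex algorithm (DCA) and observed much faster convergence.

We show that for every $H$ and $\Phi$, the function $F-\min F$ agrees with a quadratic form in $\sqrt X$, up to an additive error $\varepsilon$ and a factor polylogarithmic in $1/\varepsilon$, $\|H\|$ and the dimensions. Up to the same losses, $F$ therefore grows quadratically in Hellinger distance from its minimizers, which may be singular or non-unique. The growth constant is a gap $\Delta$: the least excess of $F$ at distance at least $1/2$ from the minimizers, capped at $1$.

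For the DCA regularized by slight depolarizing noise, and on every instance with $\Delta<1$, reaching a sufficiently small error from the worst starting point takes $1/\Delta$ iterations up to logarithmic factors. For the unregularized conditional entropy iteration started at the maximally mixed state, we give an explicit global linear rate whenever the interaction part of $H$ is irreducible. After a Gaussian perturbation of any $H$ of norm at most one, this rate is inverse polynomial with high probability.

## 1 INTRODUCTION

Let $H$ be a $d\times d$ Hermitian matrix and let $\Phi$ be a quantum channel. We are interested in the problem

$$F_*=\min_{X\succeq0,\ \operatorname{tr}X=1}F(X),\qquad F(X)=\operatorname{tr}(HX)-S(X)+S(\Phi(X)).\tag{1}$$

If $\Phi$ is a partial trace, (1) evaluates the conjugate of the negative quantum conditional entropy, up to signs. For general channels, it includes the thermodynamic capacity (Faist et al., 2019).

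The objective is convex, and it is also the difference of the convex functions $f_1(X)=\operatorname{tr}(HX)-S(X)$ and $f_2(X)=-S(\Phi(X))$. The DCA for this decomposition is

$$X^{k+1}\propto\exp\big(-H+\Phi^*(\log\Phi(X^k))\big).\tag{2}$$

Faust et al. (2023) analysed the DCA as a Bregman proximal point method. For the partial trace they obtained an $O(1/k)$ bound. Their experiments on random $H$ converged much faster, but they left a global linear rate open, because $F$ is not strongly convex relative to $f_2$.

What determines the speed of (2)? When $\Phi$ is the identity, (1) is an eigenvalue problem. There one number, the spectral gap, controls both the separation between distant states and the growth of the objective near its minimum. General convex functions have no such property: $x^4$ is well separated from its minimum at $|x|=1/2$, yet flat at the origin. We show that every problem of the form (1) has this property, up to logarithms.

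### 1.1 Contributions

In Section 3 we bound the Bregman divergence of $F$ above and below by a single Dirichlet form in $\sqrt X$ (Theorem 1). The lower bound adapts known arguments. The upper bound appears to be new. Together they give a global quadratic model of $F$ (Theorem 2).

Section 4 contains the main result, an error bound valid for every $H$ and $\Phi$ (Theorem 3):

$$F(X)-F_*\le\varepsilon\le\tfrac12\quad\Longrightarrow\quad\min_{X^*\text{ optimal}}\|\sqrt X-\sqrt{X^*}\|^2\le C\,\frac{\varepsilon L^2}{\Delta}.$$

Here $C$ is an absolute constant, $\Delta>0$ is the gap, and $L$ is logarithmic in $1/\varepsilon$, $\|H\|$ and the dimensions. We deduce that a slightly depolarized version of (2) reaches error $\varepsilon$ from every starting point in $O(L^4/\Delta)$ iterations. If $\Delta<1$ and $\varepsilon$ is small, some starting point needs $\Omega(1/\Delta)$ iterations (Theorem 4). Both bounds hold for each individual instance. The upper bound is false without the regularization.

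In Section 5 we return to the unregularized iteration of Faust et al., started at $I/d$. We prove an explicit global linear rate under an irreducibility condition on $H$ (Theorem 5). For Gaussian perturbations of a bounded $H$, the rate is inverse polynomial with high probability (Theorem 6).

## 2 PRELIMINARIES

We fix notation, define the gap, and record the one-step inequality for the DCA.

### 2.1 Matrix Analysis

Let $\mathbb H^d$ be the real space of Hermitian matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $\mathcal D\subset\mathbb H^d$ be the set of density matrices. The Frobenius, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We write $\xi=\xi_+-\xi_-$ for the decomposition into positive and negative parts, and $|\xi|=\xi_++\xi_-$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The entropy, relative entropy and Hellinger distance are

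$$S(X)=-\operatorname{tr}X\log X,\qquad D(X\|Y)=\operatorname{tr}X(\log X-\log Y),\qquad h(X,Y)=\|\sqrt X-\sqrt Y\|.$$

A *channel* is a completely positive trace-preserving map. Channels contract the trace norm, and their adjoints contract the operator norm. Applying a channel to both arguments does not increase $D$ or $h$ (Uhlmann, 1977). We also use $h(X,Y)^2\le\|X-Y\|_1$ (Powers and Størmer, 1970) and the following standard comparison.

**Lemma 1.** *If $X,Y$ are density matrices and $Y\succeq e^{-\ell}I$, then $h(X,Y)^2\le D(X\|Y)\le(2+\ell)\,h(X,Y)^2$.*

*Proof.* See Appendix A.1. □

### 2.2 Running Assumptions

Throughout, $d\ge2$ and $\Phi$ is a channel from $d\times d$ to $m\times m$ matrices. We assume $\Phi(I)\succ0$, which can be arranged by restricting the output space. Set

$$R=1+2\|H\|_\infty+\log(dm),\qquad L=L_\varepsilon=\log(dmR/\varepsilon)\quad\text{for }0<\varepsilon\le\tfrac12.$$

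Then $L\ge1$ and $\max_{\mathcal D}F-F_*\le R-1$. Let $\mathcal X^*$ be the compact convex set of minimizers of (1), and let $h(X,\mathcal X^*)$ be the Hellinger distance to it.

**Definition 1.** *The* gap *of problem (1) is*

$$\Delta=\min\Big(\{F(X)-F_*\ :\ X\in\mathcal D,\ h(X,\mathcal X^*)\ge\tfrac12\}\cup\{1\}\Big).$$

By compactness, $\Delta>0$ on every instance. If $\Phi$ is the identity and the spectral gap of $H$ above its ground space is at most one, then $\Delta$ equals that gap up to a constant factor.

For positive definite $\sigma\in\mathcal D$ we have $\nabla F(\sigma)=H+\log\sigma-\Phi^*(\log\Phi(\sigma))$, and for all $X\in\mathcal D$,

$$F(X)=\langle\nabla F(\sigma),X\rangle+D_F(X|\sigma),\qquad D_F(X|\sigma)=D(X\|\sigma)-D(\Phi(X)\|\Phi(\sigma)).\tag{3}$$

The Bregman divergence of $F$ is thus the loss in the data processing inequality.

### 2.3 The DCA and Its Regularization

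For $0\le\delta<1$, let $\Phi_\delta(X)=(1-\delta)\Phi(X)+\delta\operatorname{tr}(X)I/m$, and let $F_\delta$ be the objective (1) for the channel $\Phi_\delta$. The DCA for $F_\delta$ is

$$Y^k=\Phi_\delta(X^k),\qquad X^{k+1}=Z_k^{-1}\exp\big(-H+\Phi_\delta^*(\log Y^k)\big),\tag{4}$$

where $Z_k$ normalizes the trace. For $\delta=0$ this is (2), and we require $X^0\succ0$. For $\delta>0$ any $X^0\in\mathcal D$ is allowed.

The usual bounds on the entropy of a mixture give, for $\delta>0$,

$$0\le F_\delta-F\le\delta\log(em/\delta)\le2R\sqrt\delta.\tag{5}$$

For any $U\in\mathcal D$, taking logarithms in (4) gives

$$D(U\|X^{k+1})=F_\delta(U)+D(\Phi_\delta(U)\|Y^k)+\log Z_k.$$

The choice $U=X^{k+1}$ shows that $\log Z_k\le-F_\delta(X^{k+1})$. We obtain the familiar Bregman proximal inequality

$$D(\Phi_\delta(U)\|Y^{k+1})\le D(U\|X^{k+1})\le D(\Phi_\delta(U)\|Y^k)+F_\delta(U)-F_\delta(X^{k+1}).\tag{6}$$

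Taking $U=X^k$ shows that $F_\delta(X^k)$ is nonincreasing.

## 3 A QUADRATIC MODEL OF THE OBJECTIVE

Call a quadratic form $q$ on $\mathbb H^d$ *Markov* if it is nonnegative and

$$q(\xi)\ge q(\xi_+)+q(\xi_-)\qquad\text{for all }\xi.$$

This is the positivity condition from the theory of noncommutative Dirichlet forms (Cipriani, 1997). For positive definite $\sigma\in\mathcal D$, write $\tau=\Phi(\sigma)$ and define

$$T_\sigma(\xi)=\tau^{-1/4}\,\Phi(\sigma^{1/4}\xi\sigma^{1/4})\,\tau^{-1/4},\qquad\mathcal E_\sigma(\xi)=\|\xi\|^2-\|T_\sigma(\xi)\|^2.$$

This is the Dirichlet form of $\Phi$ followed by its Petz recovery map.

### 3.1 A Two-Sided Bound on the Bregman Divergence

**Theorem 1.** *Let $\sigma\in\mathcal D$ be positive definite. Then $\mathcal E_\sigma$ is Markov. For every $X\in\mathcal D$ and every $s\in(0,1]$ with $s\ge\mathcal E_\sigma(\sqrt X)$,*

$$\frac\pi4\,\mathcal E_\sigma(\sqrt X)\ \le\ D_F(X|\sigma)\ \le\ 230\,s\left(2+\log\frac{m}{\lambda_{\min}(\sigma)\,s^2}\right)^2.\tag{7}$$

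**Remark 1.** For classical Markov chains, comparisons of this kind go back to Diaconis and Saloff-Coste (1996) and Miclo (1997). In the quantum setting, lower bounds on $D_F$ by complex interpolation are due to Wilde (2015) and Junge et al. (2018).

The function (8) below is a symmetrized variant of the one used by Yang (2026), who derives an exact integral formula for $D_F$ and dimension-free bounds inside the strip. Yang also uses the limited bandwidth of such functions to bound recovery errors by $D_F$. Gao and Wang (2026) prove related lower bounds on entropy decay in terms of a spectral gap.

The left inequality in (7) belongs to this line of work. Our application also needs the right inequality, which bounds $D_F$ from above by the same form.

Both inequalities follow from a lemma about scalar functions.

**Lemma 2.** *Let $g$ be entire, real on $\mathbb R$, and bounded on vertical strips. Suppose that $g(0)=1$ and that $|g(z)|\le1$ for $0\le\operatorname{Re}z\le1$.*

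*(a) We have $-g'(0)\ge\frac\pi2\big(1-g(\tfrac12)\big)$.*

*(b) Let $0<s\le1\le B$. If $1-g(\tfrac12)\le s$ and $|g|\le B$ on the line $\operatorname{Re}z=-1$, then $-g'(0)\le230\,s\,(2+\log(B/s))^2$.*

*Proof.* See Appendix A.2. □

*Proof of Theorem 1.* Let $X$ and $Y$ be positive definite density matrices of sizes $d$ and $m$. Define

$$g(z)=\operatorname{tr}\Big[X^{1-z}\,\sigma^{z/2}\,\Phi^*\big(\tau^{-z/2}Y^z\tau^{-z/2}\big)\,\sigma^{z/2}\Big].\tag{8}$$

This is a finite linear combination of functions $e^{\lambda z}$ with real $\lambda$, and it is real on $\mathbb R$. Direct computation gives

$$g(0)=1,\qquad g(\tfrac12)=\langle T_\sigma(\sqrt X),\sqrt Y\rangle,\qquad-g'(0)=D_F(X|\sigma)+D(\Phi(X)\|Y).\tag{9}$$

We bound $g$ on three vertical lines using Hölder's inequality.

- On $\operatorname{Re}z=0$, we have $\|X^{1-z}\|_1=1$ and all other matrix powers are unitary. Since $\Phi^*$ contracts the operator norm, $|g|\le1$.
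- On $\operatorname{Re}z=1$, we have $\|Y^z\|_1=1$. The Petz map $M\mapsto\sigma^{1/2}\Phi^*(\tau^{-1/2}M\tau^{-1/2})\sigma^{1/2}$ is a channel, and all remaining factors are unitary. Hence $|g|\le1$.
- On $\operatorname{Re}z=-1$, the argument for the first line gives $|g|\le\|\sigma^{-1}\|_\infty\|Y^{-1}\|_\infty$.

By the three lines theorem, $|g|\le1$ on $0\le\operatorname{Re}z\le1$, so Lemma 2 applies.

*The Markov property.* From $g(\frac12)\le1$ and continuity, $\langle T_\sigma(\xi),\eta\rangle\le\|\xi\|\|\eta\|$ for all $\xi,\eta\succeq0$. Since $T_\sigma$ preserves positivity, we may take $\eta=T_\sigma(\xi)$. This gives $\mathcal E_\sigma(\xi)\ge0$ for $\xi\succeq0$. For general $\xi$,

$$\mathcal E_\sigma(\xi)=\mathcal E_\sigma(\xi_+)+\mathcal E_\sigma(\xi_-)+2\langle T_\sigma(\xi_+),T_\sigma(\xi_-)\rangle,$$

and the last term is nonnegative.

By continuity it suffices to prove (7) for $X\succ0$. Write $E=\mathcal E_\sigma(\sqrt X)$, so that $\|T_\sigma(\sqrt X)\|=\sqrt{1-E}$.

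*The lower bound.* Take $Y=\Phi(X)$. Then $-g'(0)=D_F(X|\sigma)$ and $g(\frac12)\le\sqrt{1-E}\le1-E/2$. Apply Lemma 2(a).

*The upper bound.* By (9), $D_F(X|\sigma)\le-g'(0)$ for every choice of $Y$. We choose $Y$ to make $g(\frac12)$ nearly maximal:

$$\eta=\frac{T_\sigma(\sqrt X)}{\|T_\sigma(\sqrt X)\|},\qquad Y=(1-s)\eta^2+\frac smI.$$

Then $\sqrt Y\succeq\sqrt{1-s}\,\eta$, so $g(\frac12)\ge\sqrt{1-s}\sqrt{1-E}\ge1-s$. Apply Lemma 2(b) with $B=m/(\lambda_{\min}(\sigma)s)$. □

### 3.2 From the Divergence to the Objective

A minimizer of $F$ may be singular, or may have extremely small eigenvalues, so it need not be a useful choice of $\sigma$. We use a point on the central path instead.

**Theorem 2.** *For every $\varepsilon\in(0,\frac12]$ there are a number $t\in[F_*-\varepsilon,F_*]$ and a Markov form $q_\varepsilon$ such that*

$$q_\varepsilon(\sqrt X)\ \le\ F(X)-t\ \le\ CL^2\,q_\varepsilon(\sqrt X)\qquad\text{for all }X\in\mathcal D.$$

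*Proof.* Let $\mu=\varepsilon/d$, and let $\sigma$ minimize $F-\mu\log\det$ over $\mathcal D$. Then $\sigma\succ0$ and $\nabla F(\sigma)=tI+\mu\sigma^{-1}$ for some real $t$. By (3),

$$F(X)-t=\mu\operatorname{tr}(\sigma^{-1}X)+D_F(X|\sigma).\tag{10}$$

The right side is nonnegative and equals $\varepsilon$ at $X=\sigma$. Hence $F_*-\varepsilon\le t\le F_*$.

Next take $X$ in (10) to be the projection onto a lowest eigenvector of $\sigma$. This gives $\mu/\lambda_{\min}(\sigma)\le R$, that is, $\lambda_{\min}(\sigma)\ge\varepsilon/(dR)$.

Define

$$q_\varepsilon(\xi)=\mu\operatorname{tr}(\sigma^{-1}\xi^2)+\tfrac\pi4\,\mathcal E_\sigma(\xi).$$

This form is Markov, by Theorem 1 and the identity $\xi^2=\xi_+^2+\xi_-^2$. The left inequality of the theorem follows from (10) and (7).

For the right inequality, apply (7) with $s=\max\{\mathcal E_\sigma(\sqrt X),\mu\}$. Since $\operatorname{tr}(\sigma^{-1}X)\ge1$, we have $s\le\frac4\pi q_\varepsilon(\sqrt X)$. The bracket in (7) is at most $2+\log(md^3R/\varepsilon^3)\le5L$. □

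## 4 GUARANTEES FOR EVERY CHANNEL

We first recall the available guarantees for (2). We then prove the error bound and use it to count iterations.

### 4.1 Existing Guarantees

From $X^0=I/d$, the iteration (2) has error at most $(\log d)/k$. It converges linearly if $F$ is relatively strongly convex. These facts appear in DCA form in Faust et al. (2023), and in Blahut–Arimoto and mirror descent form in Ramakrishnan et al. (2021) and He et al. (2023). Faust et al. also derive linear rates from relative strong convexity on a sublevel set, or from a DC Polyak–Łojasiewicz inequality. In each case the curvature constant is an assumption.

For the related problem of maximizing coherent information, Han and Li (2026) prove eventual linear convergence. They assume a positive definite optimizer and an injective degradable channel whose degrading map is strictly contractive. Their theorem does not quantify the rate or the time at which it sets in.

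Convexity and smoothness relative to the entropy cannot by themselves explain fast convergence. For that class, Aguirre and Ostrovskii (2026) prove an $\Omega(1/k)$ lower bound for first-order methods in high dimension.

### 4.2 Main Theorem

**Theorem 3.** *Let $H$ and $\Phi$ be arbitrary.*

*(a) For every $X\in\mathcal D$ and $\varepsilon\in(0,\frac12]$,*

$$\Delta\,h(X,\mathcal X^*)^2\ \le\ CL^2\,\big(F(X)-F_*+\varepsilon\big).$$

*(b) If some minimizer $\sigma$ is positive definite, then for every $X\in\mathcal D$,*

$$\Delta\,h(X,\mathcal X^*)^2\ \le\ CN^2\,\big(F(X)-F_*\big),\qquad N=1+\log\frac{m}{\lambda_{\min}(\sigma)\Delta}.$$

The idea is as follows. A direction in which $F$ grows slowly is a direction in which the quadratic model is small. By homogeneity we can rescale it to unit length, and by the Markov property we can pass to its positive or negative part. The square of that part is a state far from $\mathcal X^*$. The upper bound in Theorem 2 shows that this state is nearly optimal, so $\Delta$ must be small.

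Let $\mathcal M$ be the real linear span of $\{\sqrt{X^*}:X^*\in\mathcal X^*\}$.

**Lemma 3.** *Let $\alpha\in\mathcal M$. If $\zeta$ is one of $\alpha_+,\alpha_-,|\alpha|$ and $\zeta\ne0$, then $\zeta^2/\|\zeta\|^2\in\mathcal X^*$.*

*Proof.* Write $\alpha=\sum_ia_i\sqrt{X_i}$ with $X_i\in\mathcal X^*$. Theorem 2 gives $q_\varepsilon(\sqrt{X_i})\le\varepsilon$. Since $q_\varepsilon^{1/2}$ is a seminorm,

$$q_\varepsilon(\alpha_\pm)\le q_\varepsilon(\alpha)\le\varepsilon\Big(\sum_i|a_i|\Big)^2.$$

For $\zeta=\alpha_\pm$, the upper bound in Theorem 2 now gives $F(\zeta^2/\|\zeta\|^2)-F_*=O(\varepsilon L_\varepsilon^2)$. Letting $\varepsilon\to0$ proves the claim. The case $\zeta=|\alpha|$ follows because $|\alpha|^2=\alpha_+^2+\alpha_-^2$ and $\mathcal X^*$ is convex. □

**Lemma 4.** *Let $q$ be a Markov form, $\varepsilon\ge0$ and $\gamma>0$. Suppose that $q(\sqrt X)\le F(X)-F_*+\varepsilon$ for all $X\in\mathcal D$, and that $q(\sqrt X)\ge\gamma$ whenever $h(X,\mathcal X^*)\ge\frac12$. Then for all $X\in\mathcal D$,*

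$$\gamma\,h(X,\mathcal X^*)^2\le8\,(F(X)-F_*)+24\,\varepsilon.$$

*Proof.* First let $\xi\perp\mathcal M$ with $\|\xi\|=1$. Changing the sign of $\xi$ if necessary, assume $\|\xi_+\|^2\ge\frac12$, and put $\zeta=\xi_+/\|\xi_+\|$. For every $X^*\in\mathcal X^*$,

$$\|\zeta-\sqrt{X^*}\|\ge\langle\zeta-\sqrt{X^*},\xi\rangle=\|\xi_+\|>\tfrac12.$$

Thus $q(\zeta)\ge\gamma$, and so $q(\xi)\ge q(\xi_+)\ge\gamma/2$.

Next let $\alpha\in\mathcal M$. Lemma 3 gives $q(\alpha_\pm)\le\varepsilon\|\alpha_\pm\|^2$. Hence $q(\alpha)\le2q(\alpha_+)+2q(\alpha_-)\le2\varepsilon\|\alpha\|^2$.

Now write $\sqrt X=\alpha+\beta$ with $\alpha\in\mathcal M$ and $\beta\perp\mathcal M$. The two estimates give

$$\tfrac\gamma2\|\beta\|^2\le q(\beta)\le2q(\sqrt X)+2q(\alpha)\le2(F(X)-F_*)+6\varepsilon.$$

It remains to show that $h(X,\mathcal X^*)^2\le2\|\beta\|^2$. If $\alpha=0$, this holds because $h^2\le2$. Otherwise $|\alpha|/\|\alpha\|$ is the square root of a minimizer, by Lemma 3. Moreover $\langle\sqrt X,|\alpha|\rangle\ge\langle\sqrt X,\alpha\rangle=\|\alpha\|^2$. Therefore

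$$h(X,\mathcal X^*)^2\le2-2\|\alpha\|\le2-2\|\alpha\|^2=2\|\beta\|^2.\qquad\square$$

*Proof of Theorem 3.* For (a), Theorem 2 shows that $q_\varepsilon$ satisfies the hypotheses of Lemma 4 with $\gamma=\Delta/(CL^2)$.

For (b), optimality gives $\nabla F(\sigma)=F_*I$, so $F(X)-F_*=D_F(X|\sigma)$. Put $s=c_0\Delta/N^2$ with $0<c_0<1$. The bracket in (7) is then at most

$$2N+4\log N+2\log(1/c_0)\le\big(6+2\log(1/c_0)\big)N.$$

For a small enough absolute constant $c_0$, the right side of (7) is less than $\Delta$. Consequently $\mathcal E_\sigma(\sqrt X)>s$ whenever $h(X,\mathcal X^*)\ge\frac12$. Apply Lemma 4 with $q=\frac\pi4\mathcal E_\sigma$, $\varepsilon=0$ and $\gamma=\frac\pi4s$. □

**Remark 2.** At least one factor of $L$ is necessary in (a), even with bounded dimensions and bounded $H$. For small $s>0$, set $p=1/\log(1/s)$ and $\sigma=\operatorname{diag}(1-s,s)$. Take the erasure channel $\Phi(X)=(1-p)X\oplus p\operatorname{tr}X$ and $H=-p\log\sigma$. Then $F(X)-F_*=pD(X\|\sigma)$.

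If $h(X,\sigma)\ge\frac12$, then $X_{22}\ge c$, so $D(X\|\sigma)\ge c\log(1/s)-\log2$. Hence $\Delta$ is bounded below as $s\to0$. However, $X=\operatorname{diag}(1,0)$ has $h(X,\sigma)^2\ge s$ and $F(X)-F_*\sim s/\log(1/s)$.

### 4.3 Iteration Complexity

Error bounds are a standard route to convergence rates (Bolte et al., 2017). Here we must also pass from the Hellinger distance to the relative entropy in (6). This requires a lower bound on the matrices $Y^k$.

**Proposition 1.** *Let $\varepsilon\in(0,\frac12]$, $0\le\delta\le(\varepsilon/(4R))^2$ and $\ell\ge1$. Suppose that the iterates (4) satisfy $Y^k\succeq e^{-\ell}I$ for all $k\ge0$. Then $F(X^k)-F_*\le\varepsilon$ for all*

$$k\ge C\,\frac{\ell L^2}{\Delta}\log\frac{2\ell}{\varepsilon}.$$

*Proof.* Set

$$a_k=\min_{U\in\mathcal X^*}D(\Phi_\delta(U)\|Y^k),\qquad e_k=F_\delta(X^k)-F_*.$$

Then $a_0\le\ell$, the sequence $e_k$ is nonincreasing, and $e_k\ge F(X^k)-F_*$. By (5) and (6),

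$$a_k-a_{k+1}\ge e_{k+1}-2R\sqrt\delta.\tag{11}$$

By Lemma 1 and the monotonicity of $h$ under channels,

$$a_{k+1}\le3\ell\,h(X^{k+1},\mathcal X^*)^2.\tag{12}$$

Suppose that $e_{n+1}>\varepsilon$. For each $k\le n$, inequality (11) gives $a_k-a_{k+1}\ge e_{k+1}/2$. Inequality (12) and Theorem 3(a) give $a_{k+1}\le C\ell L^2e_{k+1}/\Delta$. Thus $a_k\ge(1+\kappa)a_{k+1}$, where $\kappa=c\Delta/(\ell L^2)\le1$. It follows that

$$\varepsilon/2<a_n\le(1+\kappa)^{-n}\ell,$$

and so $n<(2/\kappa)\log(2\ell/\varepsilon)$. □

Now run (4) with $\delta=(\varepsilon/(4R))^2$, a choice that does not require knowledge of $\Delta$. Let $\mathcal T_\varepsilon$ be the least $n$ such that $F(X^k)-F_*\le\varepsilon$ for all $k\ge n$ and all $X^0\in\mathcal D$.

**Theorem 4.** *For every $H$, $\Phi$ and $\varepsilon\in(0,\frac12]$,*

$$\mathcal T_\varepsilon\le\frac{CL^4}{\Delta}.$$

*If in addition $\Delta<1$ and $\varepsilon L^2\le c\Delta$, then*

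$$\mathcal T_\varepsilon\ge\frac1{24\Delta}.$$

*Proof.* We have $Y^k\succeq(\delta/m)I\succeq e^{-4L}I$. Proposition 1 with $\ell=4L$ gives the upper bound.

For the lower bound, choose $U$ with $h(U,\mathcal X^*)\ge\frac12$ and $F(U)=F_*+\Delta$, and start at $X^0=U$. Taking $c\le1$ ensures that $\varepsilon\le\Delta$. By Lemma 1, (5) and induction on (6),

$$h(U,X^k)^2\le D(U\|X^k)\le k(\Delta+\varepsilon/2)\le\tfrac32k\Delta.$$

For $k\le1/(24\Delta)$, the triangle inequality therefore gives $h(X^k,\mathcal X^*)\ge\frac14$. If such an iterate had error at most $\varepsilon$, Theorem 3(a) would give $\Delta\le32CL^2\varepsilon$. This is impossible when $c$ is small enough. □

**Remark 3.** The upper bound fails for $\delta=0$. Let $\Phi$ be the identity on $2\times2$ matrices and $H=\operatorname{diag}(0,1)$. Start at $X^0\propto\exp\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $X^k\propto\exp\begin{pmatrix}0&1\\1&-k\end{pmatrix}$, and

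$$F(X^k)-F_*\ge\tfrac12\Big(1-\frac{k}{\sqrt{k^2+4}}\Big)\sim k^{-2}.$$

Here the smallest eigenvalue of $Y^k$ decays exponentially, so Proposition 1 does not apply.

## 5 APPLICATION TO THE CONJUGATE OF THE QUANTUM CONDITIONAL ENTROPY

Let $d=d_Ad_B$ with $d_A,d_B\ge2$, and take $\Phi=\operatorname{tr}_A$, so that $m=d_B$. We study the unregularized iteration of Faust et al. (2023, eq. (15)):

$$X^0=I/d,\qquad X^{k+1}\propto\exp\big(-H+I_A\otimes\log\operatorname{tr}_AX^k\big).\tag{13}$$

We show that the coupling between $A$ and $B$ can take the place of the regularization.

### 5.1 An Explicit Global Linear Rate

The *interaction part* of $H$ is $H_{\rm int}=H-I_A\otimes\operatorname{tr}_A(H)/d_A$. Define

$$\nu=\min\Big\{1,\ \min_P\big\|[H_{\rm int},I_A\otimes P]\big\|\Big\},$$

where $P$ ranges over the orthogonal projections on $B$ other than $0$ and $I$. We call $H_{\rm int}$ *irreducible* if $\nu>0$. In that case, set

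$$\ell=15\,d_B\,\big(R+\log(1/\nu)\big).\tag{14}$$

**Lemma 5.** *If $\nu>0$, the iterates (13) satisfy $\operatorname{tr}_AX^k\succeq e^{-\ell}I$ for all $k$.*

*Proof.* Write $b=\|H\|_\infty$ and

$$\theta=\frac{e^{-2b}\,\nu^2}{8d\,(b+\ell)^2}\le1.$$

With $W=R+\log(1/\nu)$, we have $\log(m/\theta)\le2W+2\log(16mW)\le12W$. Hence $\theta^{m-1}/m\ge e^{-\ell}$.

Let $y_1^k\ge\dots\ge y_m^k$ be the eigenvalues of $Y^k=\operatorname{tr}_AX^k$. We prove by induction on $k$ that $y_j^k\ge\theta^{j-1}/m$ for all $j$. This holds for $k=0$, and it always holds for $j=1$. Assuming it for $k$, it suffices to show that

$$y_{j+1}^{k+1}\ge\theta\,y_j^k\qquad(1\le j<m).\tag{15}$$

Let $K=-H+I_A\otimes\log Y^k$. Then $\|K\|_\infty\le b+\ell$ and $\operatorname{tr}e^K\le d_Ae^b$. Let $\Pi$ project onto eigenvectors for the $jd_A$ largest eigenvalues of $K$. By Weyl's inequality these eigenvalues are at least $\log y_j^k-b$, so

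$$X^{k+1}\succeq\frac{e^{-2b}\,y_j^k}{d_A}\,\Pi.$$

Let $P$ project onto eigenvectors for the $j$ largest eigenvalues of $Y^{k+1}$, and put $Q=I_A\otimes P$. The projections $Q$ and $\Pi$ have equal rank, so $\operatorname{tr}[(I-Q)\Pi]=\frac12\|Q-\Pi\|^2$. Thus

$$m\,y_{j+1}^{k+1}\ge\operatorname{tr}[(I-Q)X^{k+1}]\ge\frac{e^{-2b}\,y_j^k}{2d_A}\,\|Q-\Pi\|^2.\tag{16}$$

The commutator $[K,Q]$ is the sum of $-[H_{\rm int},Q]$ and a matrix of the form $I_A\otimes M$. These two terms are orthogonal, because the first has zero partial trace over $A$. Since $[K,\Pi]=0$,

$$\nu\le\|[K,Q]\|=\|[K,Q-\Pi]\|\le2(b+\ell)\,\|Q-\Pi\|.$$

Substituting this in (16) proves (15). □

**Theorem 5.** *Suppose that $\nu>0$, and let $\ell$ be as in (14). For every $k\ge0$, the iterates (13) satisfy*

$$F(X^{k+1})-F_*\le(1+\kappa)^{-k}\log d_B,\qquad\kappa=\frac{c\,\Delta}{\ell\,\big(\ell+\log(1/\Delta)\big)^2}.\tag{17}$$

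*Moreover, for $\varepsilon\in(0,\frac12]$, the error is at most $\varepsilon$ once $k\ge C\ell L^2\log(2\ell/\varepsilon)/\Delta$.*

*Proof.* The last claim follows from Lemma 5 and Proposition 1.

For (17), use the notation of the proof of Proposition 1, with $\delta=0$. By (11) the errors $e_k$ are summable, so every limit point of $(X^k)$ is a minimizer. Lemma 5 and (13) give

$$X^{k+1}\succeq e^{-\ell-2\|H\|_\infty}I/d_A\succeq e^{-2\ell}I.$$

Hence some minimizer $\sigma$ satisfies $\sigma\succeq e^{-2\ell}I$, and Theorem 3(b) applies with $N\le3\ell+\log(1/\Delta)$.

Combining that theorem with (11) and (12) gives $a_k-a_{k+1}\ge e_{k+1}\ge\kappa a_{k+1}$. Therefore $e_{k+1}\le a_k\le(1+\kappa)^{-k}a_0$. Finally, $a_0\le\log d_B$ because $Y^0=I/d_B$. □

### 5.2 Randomly Perturbed Instances

We now bound $\Delta$ and $\nu$ in the smoothed model of Spielman and Teng (2004). Let $G$ be a GUE matrix, normalized so that $\langle G,M\rangle\sim\mathcal N(0,\|M\|^2/d)$ for $M\in\mathbb H^d$. We use the standard facts

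$$\mathbb E\|G\|_\infty\le C,\qquad\mathbb P\big(\|G\|_\infty>\mathbb E\|G\|_\infty+u\big)\le e^{-du^2/2}\quad(u>0).$$

Consider

$$H=\bar H+\omega G,\qquad\|\bar H\|_\infty\le1,\quad0<\omega\le1,\tag{18}$$

where $\bar H$ is a fixed Hermitian matrix. The case $\bar H=0$ is a Gaussian model for the random instances tested by Faust et al.

**Proposition 2.** *Let $H$ be as in (18), and let $0<p\le\frac12$. For any fixed channel, with probability at least $1-p$,*

$$\|H\|_\infty\le C\log(d/p)\qquad\text{and}\qquad\Delta\ge c\,p\,\omega/d^2.$$

*For the partial trace with $d_A,d_B\ge2$, the same event can be chosen so that also $\log(1/\nu)\le C\log(d/(p\omega))$.*

*Proof.* See Appendix A.3. □

Substituting these bounds in Theorems 4 and 5 gives the following result.

**Theorem 6.** *Let $H$ be as in (18), and let $0<p\le\frac12$. Each statement below holds with probability at least $1-p$, simultaneously for all $\varepsilon\in(0,\frac12]$.*

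*(a) For any fixed channel, the regularized DCA satisfies*

$$\mathcal T_\varepsilon\le\frac{Cd^2}{p\,\omega}\log^4\frac{dm}{p\,\varepsilon}.$$

*(b) For $d_A,d_B\ge2$, the unregularized iteration (13) satisfies (17) with*

$$\kappa\ge\frac{c\,p\,\omega}{d^2\,d_B^3\,\log^3(d/(p\omega))},$$

*and it reaches error $\varepsilon$ within $\dfrac{Cd^2d_B}{p\,\omega}\log^4\dfrac{d}{p\,\omega\,\varepsilon}$ iterations.*

## 6 CONCLUSION AND FURTHER COMMENTS

Up to logarithmic factors, the objective (1) is a quadratic form in $\sqrt X$. The separation of distant states from the optimal value therefore determines its growth at all scales. It also determines the worst-start running time of the regularized DCA. For the conditional entropy with irreducible interaction, this gives the global linear rate that Faust et al. (2023) left open, with polynomial constants on randomly perturbed instances.

Several questions remain. We do not know whether $L^2$ in Theorem 3(a) can be replaced by $L$, the smallest power allowed by Remark 2. We do not claim that the powers of $d$ in Theorem 6 are optimal. The lower bound in Theorem 4 concerns the DCA only, and does not exclude faster methods. Finally, the proof of Theorem 2 uses the absence of further constraints or nonlinear terms in (1), so our rates do not cover the Euclidean proximal problem considered by Faust et al.

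## A PROOFS

### A.1 Proof of Lemma 1

We reduce to scalars as in Nussbaum and Szkoła (2009). Let $(x_i,u_i)$ and $(y_j,v_j)$ be the eigenpairs of $X$ and $Y$. Put

$$w_{ij}=|u_i^*v_j|^2y_j,\qquad r_{ij}=\sqrt{x_i/y_j}\le e^{\ell/2},\qquad\varphi(r)=2r^2\log r-r^2+1.$$

Then

$$D(X\|Y)=\sum_{i,j}w_{ij}\,\varphi(r_{ij}),\qquad h(X,Y)^2=\sum_{i,j}w_{ij}\,(r_{ij}-1)^2.$$

The lower bound follows from $\varphi(r)-(r-1)^2=2r(r\log r-r+1)\ge0$. The upper bound follows from Taylor's theorem, since $\varphi(1)=\varphi'(1)=0$ and $\varphi''(r)=4+4\log r\le4+2\ell$ on $(0,e^{\ell/2}]$. □

### A.2 Proof of Lemma 2

Let $u=1-g$ and $a=u(\frac12)\ge0$. The real part of $u$ is nonnegative on the strip $0<\operatorname{Re}z<1$. If $a=0$, then $g$ is constant by the maximum principle and both claims hold. Assume $a>0$.

The map $z\mapsto\tan\big(\frac\pi2(z-\frac12)\big)$ takes the strip conformally onto the unit disc and sends $\frac12$ to $0$. Let $r$ be its modulus at $z=x+iy$, so that

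$$r^2=\frac{\cosh\pi y-\sin\pi x}{\cosh\pi y+\sin\pi x}.$$

The Schwarz lemma applied to $(u-a)/(u+a)$ gives

$$a\,\frac{1-r}{1+r}\ \le\ |u(z)|\ \le\ a\,\frac{1+r}{1-r}\ \le\ \frac{4a\cosh\pi y}{\sin\pi x}.\tag{19}$$

(a) For real $x\in(0,\frac12)$, the left inequality reads $u(x)\ge a\tan(\pi x/2)$. Divide by $x$ and let $x\downarrow0$.

(b) Set $\Lambda=2+\log(B/s)$, $x_0=1/\Lambda\le\frac12$ and $v(z)=e^{z^2}u(z)$. On the line $\operatorname{Re}z=x_0$, inequality (19) and $\sin\pi x_0\ge2x_0$ give

$$|v(z)|\le2s\Lambda\,e^{1/4-y^2+\pi|y|}\le2e^{(1+\pi^2)/4}s\Lambda\le31s\Lambda.$$

On the line $\operatorname{Re}z=-1$, we have $|v(z)|\le2eB\le31s\Lambda\,e^{\Lambda}$.

Apply the three lines theorem between these two lines. For $|x|\le x_0$ it gives

$$|v(x+iy)|\le31s\Lambda\,\exp\Big(\Lambda\,\frac{x_0-x}{1+x_0}\Big)\le31e^2s\Lambda.$$

Cauchy's estimate on the disc of radius $x_0$ about the origin now yields

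$$|g'(0)|=|v'(0)|\le31e^2s\Lambda^2\le230\,s\Lambda^2.\qquad\square$$

### A.3 Proof of Proposition 2

We show that each of the three bounds adds at most $p/3$ to the failure probability.

*The norm.* The tail bound for $\|G\|_\infty$ gives a number $\bar b$, with $1\le\bar b\le C\log(d/p)$, such that $\mathbb P(\|H\|_\infty>\bar b)\le p/3$.

*The gap.* We use Gaussian resampling, a standard device in the study of near-optimizers (see Chatterjee, 2014). Write $F_*(H)$ for the optimal value as a function of $H$.

Fix $s\in(0,1)$. Let $\mathcal B$ be the event that there are $X^*\in\mathcal X^*$ and $U\in\mathcal D$ with $F(U)\le F_*+s$ and $h(U,X^*)\ge\frac12$. By compactness this is a closed condition on $G$, and it holds whenever $\Delta\le s$. We claim that

$$\mathbb P(\mathcal B)\le Csd^2/\omega.\tag{20}$$

Put $\vartheta=4sd/\omega$. We may assume $\vartheta\le1$, since otherwise (20) is trivial. Let $G'$ be an independent copy of $G$. The matrix

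$$H'=\bar H+\omega\big(\sqrt{1-\vartheta^2}\,G+\vartheta G'\big)$$

has the same law as $H$.

Condition on $G$. On $\mathcal B$, choose $X^*$ and $U$ as in its definition. Off $\mathcal B$, let $X^*=U$ be any minimizer. Evaluate the objective for $H'$ at these two points and take the smaller value. Since $1-\sqrt{1-\vartheta^2}\le\vartheta^2$, we get

$$F_*(H')\le F_*(H)+\omega\vartheta^2\|G\|_\infty+\omega\vartheta\langle G',X^*\rangle-\big(\omega\vartheta\langle G',X^*-U\rangle-s\big)_+.$$

The term $\langle G',X^*\rangle$ has conditional mean zero. On $\mathcal B$, the Powers–Størmer inequality gives

$$\|X^*-U\|\ge\|X^*-U\|_1/\sqrt d\ge1/(4\sqrt d).$$

So on $\mathcal B$, the variable $\omega\vartheta\langle G',X^*-U\rangle$ is conditionally a centred Gaussian with standard deviation at least $s$. The last bracket then has conditional mean at least $cs$.

Take expectations over $G'$ and then over $G$. Since $\mathbb EF_*(H')=\mathbb EF_*(H)$,

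$$c\,s\,\mathbb P(\mathcal B)\le\omega\vartheta^2\,\mathbb E\|G\|_\infty\le Cs^2d^2/\omega.$$

This proves (20). The choice $s=cp\omega/d^2$, with $c$ small, makes $\mathbb P(\mathcal B)\le p/3$.

*Irreducibility.* Let $\Phi=\operatorname{tr}_A$. Choose orthonormal traceless Hermitian matrices $A_1,A_2$ on $A$, and put $M_i=\operatorname{tr}_A[(A_i\otimes I)H]$.

Fix a projection $P$ on $B$ of rank $r$, with $1\le r<m$, and let $n=2r(m-r)$. Then

$$\|[H_{\rm int},I_A\otimes P]\|^2\ge\sum_{i=1}^2\|(I-P)M_iP\|^2.$$

In orthonormal bases of the range and kernel of $P$, the entries of these two blocks have $2n$ real coordinates in total. They are independent Gaussians of variance $\omega^2/(2d)$. Bounding their densities gives, for every $w>0$,

$$\mathbb P\big(\|[H_{\rm int},I_A\otimes P]\|\le2w\big)\le(3w\sqrt d/\omega)^{2n}.$$

For $0<\eta\le1$, the rank-$r$ projections have an $\eta$-net in operator norm with at most $(C/\eta)^n$ elements (Szarek, 1998). Let $w\le1$ and $\eta=w/(2\sqrt d\,\bar b)$.

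If $\|H\|_\infty\le\bar b$, then $\|H_{\rm int}\|\le\sqrt d\,\bar b$. Moving $P$ to a nearest net point then changes the commutator by at most $w$ in Frobenius norm. A union bound gives

$$\mathbb P\big(\nu<w,\ \|H\|_\infty\le\bar b\big)\le\sum_{r=1}^{m-1}\Big(\frac{Cw\,\bar b\,d^{3/2}}{\omega^2}\Big)^{2r(m-r)}.$$

Take $w=cp\omega^2/(\bar b\,d^{5/2})$, with $c$ small. Each term is then at most $p/(3d)$, so the sum is at most $p/3$. Since $\log(1/w)\le C\log(d/(p\omega))$, the proof is complete. □
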